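# An Elementary Proof of the Strong Secrecy Inner Bound for Cooperative Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless broadcast channel (BC) with finite alphabets carries a common message and two private messages. A rate-limited link runs from Receiver 1 to Receiver 2, and the private message of Receiver 1 must be hidden from Receiver 2. A short, self-contained proof is given of the Goldfeld–Kramer–Permuter–Cuff inner bound on the strong secrecy-capacity region of this channel, including its convexity and cardinality statements. The confidential codeword is chosen by an *exponential race*. Over the code ensemble, the candidates for this codeword are then exactly independent and identically distributed (i.i.d.) given the other two codewords. Reliability follows from one union bound, and secrecy from Jensen's and Fano's inequalities. No distribution is approximated, and no soft-covering lemma, typical set or Fourier–Motzkin elimination is used.

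## I. Introduction

Marton coding correlates the codewords sent to two receivers by selecting them jointly. Wiretap coding hides a message by averaging over many independent codewords. The two are awkward to combine, because joint selection usually disturbs the distribution on which the averaging relies.

Goldfeld, Kramer, Permuter and Cuff [1] combined them for the BC with one-sided decoder cooperation and one confidential message. Their main theorem is an inner bound under *strong secrecy*, which they showed to be tight for semi-deterministic and physically degraded BCs. The proof double-bins the confidential codebook and selects from it with a likelihood encoder. Two applications of a soft-covering lemma compare the induced distribution with an ideal one in total variation (TV). The estimate is then converted to relative entropy and transferred to the BC code. We know of no other published proof of this theorem.

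Methods for related problems also pass through an approximating distribution. The random binning framework of Yassaee, Aref and Gohari [2], which covers Marton coding with an external eavesdropper, compares the code in TV with a source coding protocol. Belzig, Ghosal, Salek and Smith [3] recently treated two confidential messages and quantum outputs, using double binning, likelihood selection and soft covering.

We avoid approximation by selecting the confidential codeword with the exponential functional representation of Li and El Gamal [4, Remark 1]. They observed that such representations reduce Gelfand–Pinsker and Marton coding to coding with independent inputs [4, Section V]. Li and Anantharam [5] developed the idea into the Poisson matching lemma, whose applications include BCs, wiretap channels and compound wiretap channels [5], [6]. Our first decoder is of their type, but the matching lemma is not needed to analyze it.

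The point of the present proof is that giving each value of the wiretap randomizer its own race leaves an ordinary i.i.d. wiretap codebook once the other two codewords are fixed. The Jensen argument of Hou and Kramer [7] then bounds the leakage of the actual code. The message splitting, the two non-confidential codebooks and the cooperation protocol are those of [1].

We also prove the cardinality bounds, for which [1] refers to the perturbation method of Gohari and Anantharam [8] without giving details. Our argument uses a vertex decomposition and the chain rule. It is close in spirit to the concavity-based support reductions in [9] and [3].

Section II fixes notation and Section III states three elementary lemmas. Section IV defines the problem and states the theorem. All proofs are in Section V, and Section VI concludes.

## II. Notations

All channel and auxiliary alphabets are finite, and $\log$ has base 2. We write $[N]=\{1,\dots,N\}$, and $H_b$ is the binary entropy function. Boldface letters are sequences of length $n$.

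Given a joint probability mass function (PMF) $Q$, the same letter denotes its marginals, its conditionals and their $n$-fold products, with the arguments showing which is meant. For example,
$$Q(\mathbf y_2|\mathbf u_0)=\prod_{t=1}^nQ_{Y_2|U_0}(y_{2,t}|u_{0,t}).$$

## III. A Sampling Lemma and Two Standard Facts

A *table* on a finite set $\mathcal U$ is a family $Z=\{Z(u)\}_{u\in\mathcal U}$ of independent exponential random variables of mean 1. For a PMF $p$ on $\mathcal U$, let
$$T=\min_{u:\,p(u)>0}\frac{Z(u)}{p(u)}.$$
The almost surely unique minimizer is the *winner of $Z$ under $p$*, and $T$ is the *winning time*.

**Lemma 1 (Exponential Race).**

1. *The winner has PMF $p$. The winning time is independent of the winner and has mean 1.*
2. *For every $q:\mathcal U\to\mathbb R_+$ and $s>0$,*
$$\mathbb P\Big(\max_u \frac{q(u)}{Z(u)}\ge s\Big)\le\frac1s\sum_u q(u).$$

The next lemma is the only concentration estimate we use. It is a Chernoff bound in the form employed for leakage exponents by Hayashi [10].

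**Lemma 2 (Exponential Decay).** *Let $\xi_1,\xi_2,\dots$ be i.i.d., taking finitely many real values, with $\mathbb E\xi_1<0$. If $0\le\Lambda^{(n)}\le c\,2^{\xi_1+\dots+\xi_n}$ for a constant $c$, then $\mathbb E\log(1+\Lambda^{(n)})\to0$ exponentially in $n$.*

The last lemma is needed only for the cardinality bounds.

**Lemma 3 (Vertex Decomposition).** *Suppose a PMF $p$ on a finite set satisfies $r$ linear equations which together imply $\sum_up(u)=1$. Then $p$ is a finite convex combination of PMFs that satisfy the same equations and have at most $r$ nonzero entries each.*

The lemmas are proved in Section V-A.

## IV. Cooperative Broadcast Channels with a Confidential Message

### A. Problem Definition

Let $W_{Y_1,Y_2|X}$ be a memoryless BC. The messages $M_0,M_1,M_2$ are independent, and $M_i$ is uniform on $\mathcal M_i=[\lfloor2^{nR_i}\rfloor]$. The link has alphabet $\mathcal M_{12}=[\lfloor2^{nR_{12}}\rfloor]$.

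**Definition 1 (Code).** A code $c_n$ consists of:

1. a stochastic encoder from $(M_0,M_1,M_2)$ to $\mathbf X$;
2. a cooperation function from $\mathbf Y_1$ to $M_{12}\in\mathcal M_{12}$;
3. a decoder that estimates $(M_0,M_1)$ from $\mathbf Y_1$;
4. a decoder that estimates $(M_0,M_2)$ from $(M_{12},\mathbf Y_2)$.

Its error probability $P_e(c_n)$ is the probability that either estimate is wrong. Its leakage is $\ell(c_n)=I(M_1;M_{12},\mathbf Y_2)$.

**Definition 2 (Secrecy-Capacity Region).** A tuple $(R_{12},R_0,R_1,R_2)\in\mathbb R_+^4$ is *achievable* if, for each $\epsilon>0$, some code with these rates has $P_e(c_n)\le\epsilon$ and $\ell(c_n)\le\epsilon$. We denote the closure of the set of achievable tuples by $\mathcal C_{\mathsf S}$.

### B. The Inner Bound

**Theorem 1 (Inner Bound [1, Theorem 1]).** *Let $\mathcal R_{\mathsf I}$ be the closure of the set of tuples $(R_{12},R_0,R_1,R_2)\in\mathbb R_+^4$ such that*
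$$
\begin{aligned}
R_1&\le I(U_1;Y_1|U_0)-I(U_1;U_2,Y_2|U_0),\\
R_0+R_1&\le I(U_0,U_1;Y_1)-I(U_1;U_2,Y_2|U_0),\\
R_0+R_2&\le I(U_0,U_2;Y_2)+R_{12},\\
R_0+R_1+R_2&\le I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)-I(U_1;U_2,Y_2|U_0)
\end{aligned}\tag{1}
$$
*for some PMF $Q=Q_{U_0,U_1,U_2,X}W_{Y_1,Y_2|X}$ on finite alphabets. Then $\mathcal R_{\mathsf I}\subseteq\mathcal C_{\mathsf S}$. The region $\mathcal R_{\mathsf I}$ is convex, and it is unchanged by the restrictions $|\mathcal U_0|\le|\mathcal X|+4$, $|\mathcal U_1|\le|\mathcal X|$ and $|\mathcal U_2|\le|\mathcal X|$.*

The bound on $|\mathcal U_0|$ stated in [1] is $|\mathcal X|+5$; otherwise the statements agree. Section V-B proves the inclusion and Section V-C proves the remaining claims.

**Remark 1 (Capacity Results).** As noted in [1], taking $U_1=Y_1$ gives the direct part of the capacity theorem for semi-deterministic BCs. Taking $U_1=X$ and $U_2$ constant gives it for physically degraded BCs. The converses are separate results of [1] and are not revisited here.

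## V. Proofs

### A. Proofs of Lemmas 1–3

*Lemma 1.* The ratios $Z(u)/p(u)$ are independent exponentials with rates $p(u)$. Hence
$$\mathbb P(u\text{ wins},\,T>t)=\int_t^\infty p(u)e^{-p(u)\tau}\prod_{v\ne u}e^{-p(v)\tau}\,d\tau=p(u)e^{-t},$$
which gives part 1. Part 2 is the union bound together with $\mathbb P(Z(u)\le q(u)/s)\le q(u)/s$. ∎

*Lemma 2.* The function $\varphi(\rho)=\mathbb E2^{\rho\xi_1}$ has $\varphi(0)=1$ and $\varphi'(0)<0$, so $\varphi(\rho)<1$ for some $\rho\in(0,1]$. Since $\rho\ln(1+x)\le\ln(1+x^\rho)\le x^\rho$ for $x\ge0$, we get $\mathbb E\ln(1+\Lambda^{(n)})\le c^\rho\varphi(\rho)^n/\rho$. ∎

*Lemma 3.* The nonnegative solutions form a bounded polytope, which is the convex hull of its vertices. If a solution has more than $r$ nonzero entries, the corresponding columns of the system are linearly dependent. The solution can then be moved in two opposite directions within the polytope, so it is not a vertex. ∎

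### B. Proof of Theorem 1: Achievability

Fix $Q$ and a tuple satisfying (1). Abbreviate
$$
\begin{aligned}
A&=I(U_1;Y_1|U_0)-I(U_1;U_2,Y_2|U_0), & B&=I(U_2;Y_2|U_0),\\
\alpha_i&=I(U_0;Y_i)\quad(i=1,2), & D&=I(U_1;Y_2|U_0,U_2).
\end{aligned}
$$
The right-hand sides of (1) are
$$A,\qquad \alpha_1+A,\qquad \alpha_2+B+R_{12},\qquad \alpha_1+A+B.\tag{2}$$

**Message Splitting:** Put $R_{22}=\min\{R_2,B\}$, $R_{20}=R_2-R_{22}$ and $R_p=R_0+R_{20}$. Since $R_p=\max\{R_0,R_0+R_2-B\}$, the bounds (1) give
$$R_1\le A,\qquad R_p+R_1\le\alpha_1+A,\qquad R_{22}\le B,\qquad R_p+R_{22}\le\alpha_2+B+R_{12}.\tag{3}$$

Because $\mathcal C_{\mathsf S}$ is closed, we may multiply $R_0,R_1,R_{20},R_{22}$ by a common factor slightly below 1. The four inequalities in (3) are then strict unless, respectively, $R_1=0$, $R_p=0$, $R_{22}=0$ and $R_p=0$. Choose $\gamma>0$ smaller than the slack in each strict inequality, and set
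$$
\begin{gathered}
N_p=\lfloor2^{nR_0}\rfloor\lceil2^{nR_{20}}\rceil,\qquad N_1=\lfloor2^{nR_1}\rfloor,\qquad N_2=\lceil2^{nR_{22}}\rceil,\\
N_{12}=\lfloor2^{nR_{12}}\rfloor,\qquad L=\lceil2^{n(D+\gamma)}\rceil.
\end{gathered}
$$

Represent $M_2$ injectively by a pair $(M_{20},K)\in[\lceil2^{nR_{20}}\rceil]\times[N_2]$, and number the pairs $(M_0,M_{20})$ by $J\in[N_p]$. Thus $(J,K)$ determines $(M_0,M_2)$ and is independent of $M_1$. Let $b(j)\in[N_{12}]$ be the residue of $j$ modulo $N_{12}$.

**Codebook $\mathsf C$:** Independently for each $j\in[N_p]$, draw

- a codeword $\mathbf U_0(j)\sim Q^n_{U_0}$;
- conditionally i.i.d. codewords $\mathbf U_2(j,k)\sim Q^n_{U_2|U_0}(\cdot|\mathbf U_0(j))$, for $k\in[N_2]$;
- tables $Z_{j,m,w}$ on $\mathcal U_1^n$, for $(m,w)\in[N_1]\times[L]$, independent of each other and of the codewords.

**Encoder:** Given $(J,M_1,K)=(j,m,k)$, privately draw $W$ uniformly from $[L]$. Set $\mathbf U_0=\mathbf U_0(j)$ and $\mathbf U_2=\mathbf U_2(j,k)$. Let $\mathbf U_1$ be the winner of $Z_{j,m,W}$ under $Q^n_{U_1|U_0,U_2}(\cdot|\mathbf U_0,\mathbf U_2)$, and let $T$ be the winning time. Send $\mathbf X\sim Q^n_{X|U_0,U_1,U_2}(\cdot|\mathbf U_0,\mathbf U_1,\mathbf U_2)$.

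**Decoding and Cooperation:** Define the scores
$$S_1(j,m,w)=\max_{\mathbf u_1}\frac{Q(\mathbf u_1,\mathbf Y_1|\mathbf U_0(j))}{Z_{j,m,w}(\mathbf u_1)},\qquad S_2(j,k)=Q\big(\mathbf Y_2\big|\mathbf U_0(j),\mathbf U_2(j,k)\big).$$
Decoder 1 finds a maximizer $(\hat j,\hat m,\hat w)$ of $S_1$, declares $(\hat j,\hat m)$, and sends $M_{12}=b(\hat j)$. Decoder 2 declares a maximizer of $S_2(j,k)$ subject to $b(j)=M_{12}$. Ties are broken in a fixed order. The message estimates are read from the declared indices, and are arbitrary if these represent no message. Almost every value of $\mathsf C$ thus defines a code in the sense of Definition 1.

**Induced Distribution:** Condition on any value $(j,m,k,w)$ of $(J,M_1,K,W)$, and write
$$G=(\mathbf U_0,\mathbf U_1,\mathbf U_2,\mathbf X,\mathbf Y_1,\mathbf Y_2).$$
The analysis rests on two facts.

- **(F1)** $G$ has exactly the PMF $Q^n$, and $\mathbb E[T|G]=1$. This follows from part 1 of Lemma 1, applied given $(\mathbf U_0,\mathbf U_2)$.
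- **(F2)** Given $(G,T)$, the tables other than $Z_{j,m,w}$ are still independent tables, independent of all codewords. The codewords with first index $j'\ne j$ keep their original joint law. The codewords $\mathbf U_2(j,k')$ with $k'\neq k$ have law $Q^n_{U_2|U_0}(\cdot|\mathbf U_0)$. This holds because $(G,T)$ is generated from $\mathbf U_0(j)$, $\mathbf U_2(j,k)$, $Z_{j,m,w}$ and independent noise alone.

Put
$$\sigma_1=\frac{Q(\mathbf U_1,\mathbf Y_1|\mathbf U_0)}{Q(\mathbf U_1|\mathbf U_0,\mathbf U_2)},\qquad\sigma_2=Q(\mathbf Y_2|\mathbf U_0,\mathbf U_2).$$
Both are almost surely positive and finite. Error and leakage will be bounded through the following five functions of $G$.

| $i$ | $\Lambda_i$ | Exponent |
|---|---|---|
| 1 | $(N_1-1)L\,Q(\mathbf Y_1\vert\mathbf U_0)/\sigma_1$ | $R_1+\gamma-A$ |
| 2 | $(N_p-1)N_1L\,Q(\mathbf Y_1)/\sigma_1$ | $R_p+R_1+\gamma-\alpha_1-A$ |
| 3 | $(N_2-1)\,Q(\mathbf Y_2\vert\mathbf U_0)/\sigma_2$ | $R_{22}-B$ |
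| 4 | $(N_p-1)N_2\,Q(\mathbf Y_2)/(N_{12}\sigma_2)$ | $R_p+R_{22}-R_{12}-\alpha_2-B$ |
| 5 | $Q(\mathbf Y_2\vert\mathbf U_0,\mathbf U_1,\mathbf U_2)/(L\sigma_2)$ | $-\gamma$ |

By (F1), each $\Lambda_i$ is at most $8\cdot2^{\xi_1+\dots+\xi_n}$, where the $\xi_t$ are i.i.d., take finitely many values, and have the listed exponent as their mean. The factor 8 absorbs rounding. Rows 1 and 2 use
$$\frac1n\mathbb E\log\frac{\sigma_1}{Q(\mathbf Y_1|\mathbf U_0)}=H(U_1|U_0,U_2)-H(U_1|U_0,Y_1)=A+D.$$

For $i\le4$, either the $i$th inequality in (3) is strict and the exponent is negative, or the first factor of $\Lambda_i$ is zero. Lemma 2 therefore gives
$$\mathbb E\log(1+\Lambda_i)\to0\ \text{ exponentially in }n,\qquad i=1,\dots,5.\tag{4}$$
These expectations do not depend on $(j,m,k,w)$.

**Error Probability Analysis:** Keep the conditioning on $(j,m,k,w)$. A *rival* at Decoder 1 is a triple $(j',m',w')$ with $(j',m')\ne(j,m)$. A rival at Decoder 2 is a pair $(j',k')\ne(j,k)$ with $b(j')=b(j)$. For $s>0$, the score $S_i$ of any rival at Decoder $i$ satisfies
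$$
\mathbb P(S_i\ge s\,|\,G,T)\overset{(a)}\le\frac1s\,\mathbb E\big[Q(\mathbf Y_i|\mathbf U_0(j'))\,\big|\,G,T\big]\overset{(b)}=
\begin{cases}Q(\mathbf Y_i|\mathbf U_0)/s,&j'=j,\\ Q(\mathbf Y_i)/s,&j'\ne j,\end{cases}\tag{5}
$$
where:

(a) conditions further on $\mathbf U_0(j')$ and uses (F2), with part 2 of Lemma 1 for $i=1$ and Markov's inequality for $i=2$;

(b) holds because, for $j'\ne j$, the codeword $\mathbf U_0(j')$ has law $Q^n_{U_0}$ given $(G,T)$.

Since $Z_{j,m,w}(\mathbf U_1)=T\,Q(\mathbf U_1|\mathbf U_0,\mathbf U_2)$, the true indices have scores
$$S_1(j,m,w)\ge\sigma_1/T,\qquad S_2(j,k)=\sigma_2.$$
Let $\mathcal E$ be the event that some rival at Decoder 1 scores at least $\sigma_1/T$, or some rival at Decoder 2 scores at least $\sigma_2$. Outside $\mathcal E$, Decoder 1 declares $(j,m)$. Hence $M_{12}=b(j)$, and Decoder 2 declares $(j,k)$.

At most $(N_p-1)/N_{12}$ indices $j'\ne j$ share the residue of $j$. Summing (5) over the rivals gives
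$$\mathbb P(\mathcal E|G,T)\le T(\Lambda_1+\Lambda_2)+\Lambda_3+\Lambda_4.$$
Average over $T$ using (F1), and note that $\min\{1,x\}\le\log(1+x)$ for $x\ge0$. This yields
$$\mathbb P(\mathcal E)\le\mathbb E\min\Big\{1,\sum_{i=1}^4\Lambda_i\Big\}\le\sum_{i=1}^4\mathbb E\log(1+\Lambda_i)\triangleq\epsilon_n.\tag{6}$$
The bound is the same for all $(j,m,k,w)$, so it also holds unconditionally. By (4), $\epsilon_n$ decays exponentially.

**Security Analysis:** Since $M_1$ is independent of $(J,K,\mathsf C)$, the expected leakage satisfies
$$
\begin{aligned}
I(M_1;M_{12},\mathbf Y_2|\mathsf C)&\le I(M_1;M_{12},\mathbf Y_2|J,K,\mathsf C)\\
&\le I(M_1;\mathbf Y_2|J,K,\mathsf C)+H(M_{12}|J).
\end{aligned}\tag{7}
$$
Outside $\mathcal E$ we have $M_{12}=b(J)$. Once $\epsilon_n\le\frac12$, Fano's inequality gives
$$H(M_{12}|J)\le H_b(\epsilon_n)+nR_{12}\,\epsilon_n\to0.\tag{8}$$

For the other term, fix $(j,m,k)$ and let $\mathbf U_1^{w'}$ be the winner of $Z_{j,m,w'}$ under $Q^n_{U_1|U_0,U_2}(\cdot|\mathbf U_0,\mathbf U_2)$. The PMF of $\mathbf Y_2$ given the messages and the codebook is
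$$P(\mathbf y_2|j,m,k,\mathsf C)=\frac1L\sum_{w'=1}^LQ(\mathbf y_2|\mathbf U_0,\mathbf U_1^{w'},\mathbf U_2).$$

Evaluate this at $\mathbf Y_2$, and condition on $W=w$ and $G$. The term $w'=w$ has $\mathbf U_1^{w}=\mathbf U_1$. By (F2) and Lemma 1, every other $\mathbf U_1^{w'}$ has law $Q^n_{U_1|U_0,U_2}(\cdot|\mathbf U_0,\mathbf U_2)$, so its summand has mean $Q(\mathbf Y_2|\mathbf U_0,\mathbf U_2)=\sigma_2$. Therefore
$$\mathbb E\left[\frac{P(\mathbf Y_2|J,M_1,K,\mathsf C)}{\sigma_2}\,\middle|\,J,M_1,K,W,G\right]=\Lambda_5+\frac{L-1}L\le1+\Lambda_5.\tag{9}$$
It follows that
$$I(M_1;\mathbf Y_2|J,K,\mathsf C)\overset{(a)}\le\mathbb E\log\frac{P(\mathbf Y_2|J,M_1,K,\mathsf C)}{Q(\mathbf Y_2|\mathbf U_0,\mathbf U_2)}\overset{(b)}\le\mathbb E\log(1+\Lambda_5),\tag{10}$$
where:

(a) holds because $(\mathbf U_0,\mathbf U_2)$ is a function of $(J,K,\mathsf C)$, so the gap is the expected relative entropy between $P(\cdot|J,K,\mathsf C)$ and $Q^n_{Y_2|U_0,U_2}(\cdot|\mathbf U_0,\mathbf U_2)$;

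(b) is Jensen's inequality with (9).

By (4), (6)–(8) and (10), the mean of $P_e+\ell$ over the codebook tends to zero. For each $n$, some codebook does at least as well as the mean. The tuple is thus achievable, and taking closures gives $\mathcal R_{\mathsf I}\subseteq\mathcal C_{\mathsf S}$. ∎

**Remark 2 (The Cooperation Message).** The link carries the bin of the *decoded* public message, which can depend on $M_1$ when Decoder 1 errs. The security analysis in [1] identifies it with the bin of the transmitted public message. The term $H(M_{12}|J)$ in (7) accounts for the difference.

### C. Proof of Theorem 1: Convexity and Cardinality Bounds

The bounds (2) are linear and nondecreasing in $(\alpha_1,\alpha_2,A,B,R_{12})$. It therefore suffices to track $\alpha_1,\alpha_2,A$ and $B$.

**Convexity:** Choose between two PMFs with a random label, and include the label in $U_0$. Then $A$ and $B$ equal the corresponding averages, and each $\alpha_i$ is at least its average. So the set of tuples satisfying (1) for some $Q$ is convex, and so is its closure.

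**Reducing $\mathcal U_1$ and $\mathcal U_2$:** Fix $i\in\{1,2\}$. For each $u_0$ of positive probability, apply Lemma 3 to $Q_{U_i|U_0}(\cdot|u_0)$, on its support, with the $|\mathcal X|$ equations
$$\sum_{u_i}p(u_i)Q(x|u_0,u_i)=Q(x|u_0),\qquad x\in\mathcal X.\tag{11}$$
This gives a decomposition $Q(u_i|u_0)=\sum_v\lambda(v|u_0)\,p_{u_0,v}(u_i)$. Adjoin a random variable $V$ through the joint PMF
$$Q(u_0)\,\lambda(v|u_0)\,p_{u_0,v}(u_i)\,Q(u_{3-i},x|u_0,u_i)\,W_{Y_1,Y_2|X}(y_1,y_2|x).$$
The original variables still have PMF $Q$, and:

1. given $(U_0,V)$, the variable $U_i$ takes at most $|\mathcal X|$ values;
2. given $U_0$, the variable $V$ is independent of $(X,Y_1,Y_2)$, by (11);
3. given $(U_0,U_i)$, the variable $V$ is independent of all the remaining variables.

Now replace $U_0$ by $(U_0,V)$. By property 2, $\alpha_1$ and $\alpha_2$ are unchanged, and
$$I(U_r;Y_r|U_0,V)=I(U_r,V;Y_r|U_0)\ge I(U_r;Y_r|U_0),\qquad r=1,2.$$
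By the chain rule, $I(U_1;U_2,Y_2|U_0,V)$ is at most each of
$$I(U_1,V;U_2,Y_2|U_0)\qquad\text{and}\qquad I(U_1;U_2,Y_2,V|U_0).$$
By property 3, the first of these equals $I(U_1;U_2,Y_2|U_0)$ when $i=1$, and the second does when $i=2$. Hence neither $A$ nor $B$ decreases.

Perform this step for $i=1$ and then for $i=2$. The second step only refines the conditioning, so it does not enlarge the conditional supports of $U_1$. Finally, relabel $U_1$ and $U_2$ separately for each value of the new $U_0$. This preserves all four quantities and gives $|\mathcal U_1|,|\mathcal U_2|\le|\mathcal X|$.

**Reducing $\mathcal U_0$:** Keep $Q_{U_1,U_2,X|U_0}$ fixed. The $|\mathcal X|+4$ quantities
$$\{Q_X(x)\}_{x\in\mathcal X},\qquad H(Y_1|U_0),\qquad H(Y_2|U_0),\qquad A,\qquad B$$
are linear in $Q_{U_0}$. By Lemma 3, some PMF with at most $|\mathcal X|+4$ nonzero entries preserves all of them. It also preserves $\alpha_i=H(Y_i)-H(Y_i|U_0)$, which completes the proof of Theorem 1. ∎

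## VI. Summary and Concluding Remarks

The inner bound of [1] was proved in full from three elementary lemmas and basic information inequalities. The simplification comes from (F1) and (F2): the selected codewords have exactly the target law, and the selection reveals nothing about the other tables. Reliability and secrecy can then be analyzed on the actual code, using only first moments of the competing terms. The table below records what replaces each part of the original argument.

| Task | Proof in [1] | This proof |
|---|---|---|
| Correlating $U_1$ with $U_2$ | Second bin layer and likelihood encoder | Exponential race |
| Law of the codewords | Ideal PMF, soft covering and a typicality lemma | Exact, by Lemma 1 |
| Reliability | Joint typicality analysis | One bound, (5), for both decoders |
| Secrecy | Resolvability lemma, absolute continuity, conversion from TV and an auxiliary codebook | (7)–(10) |
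| Rate region | Fourier–Motzkin elimination | $R_{22}=\min\{R_2,B\}$ |
| Cardinality bounds | Reference to the perturbation method | Lemma 3 and the chain rule |

## References

[1] Z. Goldfeld, G. Kramer, H. H. Permuter and P. Cuff, "Strong secrecy for cooperative broadcast channels," arXiv:1601.01286, 2016.

[2] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[3] P. Belzig, S. Ghosal, F. Salek and G. Smith, "Quantum broadcast channels with mutually confidential messages," arXiv:2609.26750, 2026.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

[5] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[6] Y. Liu and C. T. Li, "One-shot information hiding and compound wiretap channels," arXiv:2609.22439, 2026.

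[7] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. 13th Canadian Workshop Inf. Theory*, 2013.

[8] A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 608–619, 2012.

[9] V. Anantharam, A. Gohari and C. Nair, "On the evaluation of Marton's inner bound for two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[10] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.
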